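# Bounds on geodesic distances on the Stiefel manifold from a single rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the bounds of Mataigne, Absil and Miolane on the geodesic distances of the Stiefel manifold $\mathrm{St}(n,p)$, $n\ge 2p$, in terms of the Frobenius distance. The proof rests on one observation: any two frames $U,V$ are related by a rotation $Q$ with $\operatorname{Tr}(I-Q)=\|U-V\|_{\mathrm F}^2$, namely the Halmos dilation of $U^TV$. Both branches of the upper bound follow by comparing circular arcs with their chords. No property of geodesics and no curvature estimate is needed. The same rotation gives the best possible upper bound under the Euclidean metric and extends the original bounds to all $n>p$.

**Key words.** Stiefel manifold, geodesic distance, Frobenius distance, Halmos dilation.

## 1. Introduction

Averaging and interpolating orthonormal frames calls for distances on the Stiefel manifold
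$$\mathrm{St}(n,p):=\{U\in\mathbb R^{n\times p}\mid U^TU=I_p\}.$$
The usual choices are the geodesic distances $d_\beta$, $\beta>0$, of the metrics of Hüper, Markina and Silva Leite [6], which include the Euclidean and canonical metrics [4]. In general, $d_\beta(U,V)$ is estimated by iterative methods, whereas $\delta=\|U-V\|_{\mathrm F}$ is available at once. The main theorem of Mataigne, Absil and Miolane [8, Thm. 7.1] relates the two when $n\geq 2p$. Up to explicit factors depending on $\beta$, it places $d_\beta(U,V)$ between
$$
\widehat m(\delta):=2\sqrt p\,\arcsin\frac{\delta}{2\sqrt p}
\qquad\text{and}\qquad
\widehat M(\delta):=\begin{cases}2\arcsin\frac\delta2&\text{if }\delta\le2,\\[2pt] \frac\pi2\,\delta&\text{if }\delta>2.\end{cases}
$$

The difficulty lies in the upper bound for the Euclidean metric, whose two branches are proved separately in [8]. The linear branch uses a half-circle constructed in dimension at least $3p$. It therefore needs a lemma, derived from the Riemannian exponential, stating that zero rows can be appended without changing the distance. The arcsine branch uses the linear one, a minimal geodesic, and the normal form and curvature estimate for geodesics from [10].

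Jensen and Zimmermann [7, Eq. (3.5)] recently obtained the arcsine branch for nearby points, without assuming $n\ge2p$, by combining that curvature estimate with a general comparison result. An inequality of the same form holds on sets of positive reach [2]. These arguments do not cover $\delta>2$.

**Contributions.** We obtain both branches from one explicit curve, using only standard matrix factorizations and the concavity of the sine. Sections 2 and 3 contain the comparison of the metrics and the lower bound, where we keep the short arguments of [8]. The new argument is in Section 4, and Section 5 completes the proof of the theorem. Section 6, which is not needed for that proof, determines the optimal Euclidean upper bound and removes the condition $n\ge2p$ from the theorem.

The ingredients have their own history. The block matrix in Lemma 4.2 is the unitary dilation of Halmos [5], and dilations with constrained spectrum were studied by Choi and Li [3]. Our curve belongs to the class of quasi-geodesics of Bendokat and Zimmermann [1, Sec. 3.2], who choose a different rotation in order to approximate geodesics. What we add is that, for the Halmos dilation, the Frobenius distance controls all the rotation angles through a trace identity.

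**Notation.** Throughout, $n>p\ge1$. The elements of $\mathrm{SO}(n)$ are called rotations, and $e_1,e_2,\dots$ are the standard basis vectors. We write $\|\cdot\|_{\mathrm F}$ for the Frobenius norm and $\|\cdot\|_2$ for the Euclidean norm of a vector or the spectral norm of a matrix. The chord of an arc $\theta\in[0,\pi]$ of the unit circle is
$$c(\theta):=2\sin\tfrac\theta2 .$$
Statements of [8] are numbered as in its arXiv version.

## 2. Preliminaries

### 2.1. Metrics and distances

The $\beta$-norm of a tangent vector $\Delta$ at $U\in\mathrm{St}(n,p)$ is given by
$$\|\Delta\|_\beta^2=\beta\,\|U^T\Delta\|_{\mathrm F}^2+\|(I_n-UU^T)\Delta\|_{\mathrm F}^2 .$$
A curve $\gamma:[0,1]\to\mathrm{St}(n,p)$ has length $l_\beta(\gamma)=\int_0^1\|\dot\gamma(t)\|_\beta\,\mathrm dt$, and $d_\beta(U,V)$ is the infimum of the lengths of the curves from $U$ to $V$. The Euclidean metric is the case $\beta=1$, for which we use the subscript $\mathrm E$. Its norm is $\|\Delta\|_{\mathrm F}$.

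Clearly $\|\Delta\|_\beta^2$ lies between $\min\{1,\beta\}\|\Delta\|_{\mathrm F}^2$ and $\max\{1,\beta\}\|\Delta\|_{\mathrm F}^2$. Taking square roots, integrating and passing to the infimum gives
$$\min\{1,\sqrt\beta\}\,d_{\mathrm E}(U,V)\le d_\beta(U,V)\le\max\{1,\sqrt\beta\}\,d_{\mathrm E}(U,V).\tag{2.1}$$

### 2.2. The angles of a rotation

Let $Q\in\mathrm{SO}(n)$. By the real Schur form, $\mathbb R^n$ is the orthogonal sum of a subspace of fixed vectors and of oriented planes $E_j$, on each of which $Q$ rotates by an angle $\theta_j\in[0,\pi]$. (The eigenvalue $-1$ has even multiplicity, so it gives planes with $\theta_j=\pi$.) We call the $\theta_j$ the *angles* of $Q$ and denote by $P_j$ the orthogonal projector onto $E_j$. Since $2-2\cos\theta=c(\theta)^2$,
$$\operatorname{Tr}(I_n-Q)=\sum_j c(\theta_j)^2.\tag{2.2}$$

## 3. A lower bound on the Euclidean geodesic distance

**Theorem 3.1.** *For all $U,V\in\mathrm{St}(n,p)$, we have $d_{\mathrm E}(U,V)\ge\widehat m(\|U-V\|_{\mathrm F})$.*

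*Proof.* A curve in $\mathrm{St}(n,p)$ lies on the sphere of radius $\sqrt p$ in $(\mathbb R^{n\times p},\|\cdot\|_{\mathrm F})$. On that sphere, the shortest path between the endpoints of a chord of length $\delta$ is a great-circle arc of length $\widehat m(\delta)$. $\square$

## 4. An upper bound on the Euclidean geodesic distance

We travel from $U$ to $V$ by performing a rotation at constant speed. The first lemma shows that the largest angle of the rotation limits the ratio of length to chord.

**Lemma 4.1.** *Let $\alpha\in(0,\pi]$ and let $Q\in\mathrm{SO}(n)$ have all its angles at most $\alpha$. For all $U\in\mathrm{St}(n,p)$,*
$$d_{\mathrm E}(U,QU)\le\frac{\alpha}{c(\alpha)}\,\|QU-U\|_{\mathrm F}.$$

*Proof.* Let $Q_t$ be the rotation with the same planes as $Q$ and with angles $t\theta_j$. The curve $\gamma(t)=Q_tU$, $t\in[0,1]$, joins $U$ to $QU$ in $\mathrm{St}(n,p)$. Under $Q_t$, a vector $x\in E_j$ moves in $E_j$ at speed $\theta_j\|x\|_2$ and ends at distance $c(\theta_j)\|x\|_2$ from its starting point. Summing squares over the planes and over the columns of $U$ gives
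$$l_{\mathrm E}(\gamma)^2=\sum_j\theta_j^2\,\|P_jU\|_{\mathrm F}^2,\qquad \|QU-U\|_{\mathrm F}^2=\sum_jc(\theta_j)^2\,\|P_jU\|_{\mathrm F}^2.\tag{4.1}$$
Since $c$ is concave and $c(0)=0$, we have $\theta_j\le\frac{\alpha}{c(\alpha)}c(\theta_j)$. The claim follows by comparing the two sums term by term. $\square$

In view of (2.2), the second lemma supplies a rotation with small angles.

**Lemma 4.2.** *Let $n\ge2p$. For all $U,V\in\mathrm{St}(n,p)$, there is $Q\in\mathrm{SO}(n)$ such that*
$$QU=V\qquad\text{and}\qquad\operatorname{Tr}(I_n-Q)=\|U-V\|_{\mathrm F}^2.$$

*Proof.* The statement is invariant under orthogonal changes of basis of $\mathbb R^n$, so we may assume $U=\left[\begin{smallmatrix}I_p\\0\end{smallmatrix}\right]$ and write $V=\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]$, where $A=U^TV$. Take a singular value decomposition $A=XCY^T$. Since $B^TB=I_p-A^TA$, the diagonal matrix $S:=(I_p-C^2)^{1/2}$ is real and $(B^TB)^{1/2}=YSY^T$.

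As $B$ has $n-p\ge p$ rows, it has a polar decomposition $B=W\,YSY^T$ with $W\in\mathrm{St}(n-p,p)$. An orthogonal change of the last $n-p$ coordinates turns $W$ into $\left[\begin{smallmatrix}I_p\\0\end{smallmatrix}\right]$. Then $V$ consists of the blocks $A$ and $YSY^T$, followed by $n-2p$ zero rows. Define
$$
H:=\begin{bmatrix}A&-XSX^T\\ YSY^T&A^T\end{bmatrix}
=\begin{bmatrix}X&0\\0&Y\end{bmatrix}\begin{bmatrix}C&-S\\S&C\end{bmatrix}\begin{bmatrix}Y^T&0\\0&X^T\end{bmatrix}.\tag{4.2}
$$
The middle factor consists of $p$ plane rotations, and the outer factors are orthogonal with equal determinants. Hence $Q:=\operatorname{diag}(H,I_{n-2p})$ belongs to $\mathrm{SO}(n)$. It maps $U$ to $V$, and
$$\operatorname{Tr}(I_n-Q)=2p-2\operatorname{Tr}(U^TV)=\|U-V\|_{\mathrm F}^2.\qquad\square$$

**Theorem 4.3.** *Let $n\ge2p$. For all $U,V\in\mathrm{St}(n,p)$, we have $d_{\mathrm E}(U,V)\le\widehat M(\|U-V\|_{\mathrm F})$.*

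*Proof.* We may assume $\delta:=\|U-V\|_{\mathrm F}>0$. Define $\alpha\in(0,\pi]$ by $c(\alpha)=\min\{\delta,2\}$. By (2.2), the angles of the rotation of Lemma 4.2 satisfy $\sum_jc(\theta_j)^2=\delta^2$. Thus $c(\theta_j)\le\min\{\delta,2\}$, that is, $\theta_j\le\alpha$ for all $j$. Lemma 4.1 gives
$$d_{\mathrm E}(U,V)\le\frac{\alpha}{c(\alpha)}\,\delta=\widehat M(\delta).\qquad\square$$

## 5. Bounds on the $\beta$-distance: summary

**Theorem 5.1** ([8, Thm. 7.1]). *Let $n\ge2p$ and $\beta>0$. For all $U,V\in\mathrm{St}(n,p)$, with $\delta=\|U-V\|_{\mathrm F}$,*
$$\min\{1,\sqrt\beta\}\,\widehat m(\delta)\le d_\beta(U,V)\le\max\{1,\sqrt\beta\}\,\widehat M(\delta).$$

*Proof.* Insert Theorems 3.1 and 4.3 into (2.1). $\square$

The upper bound is printed in [8, Eq. (7.1)] with the factor $\max\{1,\beta\}$. That form follows from ours because $\max\{1,\sqrt\beta\}\le\max\{1,\beta\}$. The argument of [8] also yields the smaller factor.

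## 6. Attaining the bounds and relaxing the condition $n\ge2p$

### 6.1. The optimal bounds under the Euclidean metric

Let $n\ge2p$. For $\delta\in[0,2\sqrt p]$, let $m_{\mathrm E}(\delta)$ and $M_{\mathrm E}(\delta)$ be the smallest and largest values of $d_{\mathrm E}(U,V)$ subject to $\|U-V\|_{\mathrm F}=\delta$. It is shown in [8] that $m_{\mathrm E}=\widehat m$, and that $M_{\mathrm E}(\delta)=\widehat M(\delta)$ if $\delta\le2$ or if $\delta^2/4$ is an integer. We recover these facts and find $M_{\mathrm E}(\delta)$ for every $\delta$.

The extremal pairs lie on a torus. For $\varphi\in[0,\pi]^p$, let $U_\varphi\in\mathrm{St}(n,p)$ have columns $\cos(\varphi_j)e_j+\sin(\varphi_j)e_{p+j}$, $j=1,\dots,p$.

**Lemma 6.1.** *For all $\varphi\in[0,\pi]^p$, we have $\|U_\varphi-U_0\|_{\mathrm F}^2=\sum_jc(\varphi_j)^2$ and $d_{\mathrm E}(U_0,U_\varphi)=\|\varphi\|_2$.*

*Proof.* The first identity holds column by column. The curve $t\mapsto U_{t\varphi}$ has length $\|\varphi\|_2$. Given any curve $\gamma$ from $U_0$ to $U_\varphi$, let $v_j(t)$ be the speed of its $j$th column. That column stays on the unit sphere, so $\int_0^1v_j\,\mathrm dt\ge\varphi_j$. Therefore
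$$l_{\mathrm E}(\gamma)=\int_0^1\|v\|_2\,\mathrm dt\ge\Big\|\int_0^1v\,\mathrm dt\Big\|_2\ge\|\varphi\|_2.\qquad\square$$

**Theorem 6.2.** *Let $n\ge2p$, $\delta\in[0,2\sqrt p]$ and $k=\lfloor\delta^2/4\rfloor$. Then $m_{\mathrm E}(\delta)=\widehat m(\delta)$ and*
$$M_{\mathrm E}(\delta)^2=k\pi^2+4\arcsin^2\sqrt{\delta^2/4-k}.\tag{6.1}$$

*Proof.* Lemma 6.1 with $c(\varphi_j)=\delta/\sqrt p$ for all $j$ gives equality in Theorem 3.1. This proves the first claim.

For the second, take $U,V$ at Frobenius distance $\delta$, in the coordinates of Lemma 4.2, and ignore the zero rows. Counting zero angles, $H\in\mathrm{SO}(2p)$ has exactly $p$ planes, and $H+H^T=\sum_j2\cos(\theta_j)P_j$. Since the cosine is injective on $[0,\pi]$, the matrix $\Theta:=\sum_j\theta_j^2P_j$ is a polynomial in $H+H^T$.

Let $J=\left[\begin{smallmatrix}0&I_p\\I_p&0\end{smallmatrix}\right]$. By (4.2), $JHJ=H^T$. Hence $J$ commutes with $\Theta$, so the two diagonal $p\times p$ blocks of $\Theta$ are equal. Now (4.1) gives
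$$d_{\mathrm E}(U,V)^2\le\operatorname{Tr}(U^T\Theta U)=\tfrac12\operatorname{Tr}\Theta=\sum_{j=1}^p\theta_j^2,\qquad\text{while}\qquad\sum_{j=1}^pc(\theta_j)^2=\delta^2.$$
Together with Lemma 6.1, and after the substitution $x_j=\sin^2(\theta_j/2)$, this shows that
$$M_{\mathrm E}(\delta)^2=\max\Big\{\sum_jf(x_j)\ \Big|\ x\in[0,1]^p,\ \sum_jx_j=\frac{\delta^2}4\Big\},\qquad f(x):=4\arcsin^2\sqrt x.$$
The function $f$ is convex, because its derivative at $\sin^2(\theta/2)$ is $4\theta/\sin\theta$, which increases on $(0,\pi)$. The maximum is therefore attained at a vertex of the feasible polytope. A vertex has at most one coordinate in $(0,1)$, so the value there is $kf(1)+f(\delta^2/4-k)$. This is (6.1). $\square$

### 6.2. The case $p<n<2p$

Lemma 4.1 holds in every dimension, so only the choice of the rotation has to be adapted. We use the Cayley transform $Q=(I-K)^{-1}(I+K)$, a bijection from the skew-symmetric matrices onto the rotations with no angle equal to $\pi$. It sends $\left[\begin{smallmatrix}0&-\tau\\\tau&0\end{smallmatrix}\right]$ to the plane rotation by $2\arctan\tau$, so the largest angle of $Q$ is $2\arctan\|K\|_2$. Moreover,
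$$QU=V\iff K(U+V)=V-U.\tag{6.2}$$

**Theorem 6.3.** *The bounds of Theorem 5.1 hold for all $n>p$. In particular, $\mathrm{St}(n,p)$ has Euclidean diameter $\pi\sqrt p$.*

*Proof.* Let $p<n<2p$, and let $\delta>0$ and $\alpha$ be as in the proof of Theorem 4.3. It suffices to find $Q\in\mathrm{SO}(n)$ with $QU=V$ and with angles at most $\alpha$.

If $\delta\ge2$, then $\alpha=\pi$ and any rotation with $QU=V$ will do. One exists because, for $n>p$, both $U$ and $V$ can be completed to matrices in $\mathrm{SO}(n)$.

If $\delta<2$, append $2p-n$ zero rows to $U$ and $V$. The proof of Theorem 4.3 gives a rotation of $\mathbb R^{2p}$ between the enlarged frames, with angles at most $\alpha<\pi$. It is the Cayley transform of a skew-symmetric matrix $K'$ with $\|K'\|_2\le\tan(\alpha/2)$. The leading $n\times n$ block $K$ of $K'$ is skew-symmetric and $\|K\|_2\le\|K'\|_2$. The first $n$ rows of (6.2) for $K'$ read $K(U+V)=V-U$. Hence the Cayley transform of $K$ is the required $Q$.

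Finally, $\widehat M\le\pi\sqrt p$ on $[0,2\sqrt p]$, and $d_{\mathrm E}(U,-U)\ge\widehat m(2\sqrt p)=\pi\sqrt p$. This gives the diameter. $\square$

## 7. Conclusion

Both branches of the upper bound of [8] follow from the identity $\sum_jc(\theta_j)^2=\|U-V\|_{\mathrm F}^2$ for the angles of the Halmos dilation. The proof is constructive: it produces, in closed form, a curve whose length obeys the bound. In [8], it was proposed to remove the condition $n\ge2p$ through a conjecture on appending zero rows. Theorem 6.3 removes the condition without that conjecture, which Appendix A shows to be false. We have not determined $M_{\mathrm E}$ for $p<n<2p$.

## Appendix A. Appending a zero row can decrease the distance

According to [8, Conj. 6.2], appending zero rows preserves $d_\beta$ whenever $n>p$ and $\beta\le1$. Take $\beta=1$, $U=[e_1\ \ e_2]$ and $V=[e_3\ \ {-e_2}]$. In $\mathrm{St}(4,2)$, Lemma 6.1 with $\varphi=(\pi/2,\pi)$ gives $d_{\mathrm E}(U,V)^2=5\pi^2/4$.

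In the compact connected manifold $\mathrm{St}(3,2)$, let $[x(t)\ \ y(t)]$, $t\in[0,1]$, be a constant-speed minimal geodesic from $U$ to $V$. By the Cauchy–Schwarz inequality,
$$d_{\mathrm E}(U,V)^2=\int_0^1\|\dot x\|_2^2\,\mathrm dt+\int_0^1\|\dot y\|_2^2\,\mathrm dt\ge\frac{\pi^2}4+\pi^2.$$
Equality would force both columns to follow shortest arcs of the unit sphere at constant speed:
$$x(t)=\cos\tfrac{\pi t}2\,e_1+\sin\tfrac{\pi t}2\,e_3,\qquad y(t)=\cos(\pi t)\,e_2+\sin(\pi t)\,w,$$
with $w$ a unit vector in $\operatorname{span}(e_1,e_3)$. The constraint $x(t)^Ty(t)=0$ would then give $x(t)^Tw=0$ for all $t\in(0,1)$, hence $w=0$, a contradiction. So the distance is strictly larger in $\mathrm{St}(3,2)$ than in $\mathrm{St}(4,2)$. Since $\|U-V\|_{\mathrm F}^2=6$, the same pair shows that (6.1) fails in $\mathrm{St}(3,2)$.
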